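# A short proof of the Chalasani–Jha formula for American options with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract** On a finite event tree with one stock and proportional transaction costs, Chalasani and Jha (2001) showed that the upper hedging price of an American option is its largest expected discounted payoff over randomized stopping times and approximate martingale measures. In their model the option is settled in cash, the hedge is liquidated at no cost, and the market may admit arbitrage. We give a short, self-contained proof under the same hypotheses. Shares bought at the root are absorbed into the payoff, so that induction on the horizon leaves only finitely many linear inequalities in one unknown. The proof uses no duality or separation theorem, no convex conjugates and no limits. Their max-min formulas, their reduction to ordinary stopping times when costs vanish, and their formula for the lower hedging price each follow in a few lines.

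**Key words** American options – transaction costs – randomized stopping times – approximate martingale measures – super-replication – Fourier–Motzkin elimination.

## 1 Introduction

This paper gives an elementary proof of the main theorem of Chalasani and Jha (2001). The setting is a finite event tree with a bond and one stock, whose trades incur proportional costs. An American option is settled in cash, and no cost is charged for liquidating the hedge at exercise. The *upper hedging price* $h_{\rm up}$ is the least initial wealth with which the seller can cover the discounted payoff $G$ whenever the buyer exercises. Their Theorem 9.1 states that

$$h_{\rm up}=\max_{q\in\mathcal Q}\ \sum_u q(u)G(u)=\max_{X\in\mathcal X}\ \max_{\mathbf P\in\mathcal P(X)}\mathbb E^{\mathbf P}G_X. \tag{1.1}$$

Here $\mathcal X$ is the set of randomized stopping times. The set $\mathcal Q$ consists of probability distributions on nodes, and $\mathcal P(X)$ of probability distributions on paths. Both are defined by the requirement that, as long as the option has not been exercised, the expected discounted stock price at exercise lies between the current discounted bid and ask prices.

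We know of three approaches to results of this type. Chalasani and Jha write the whole hedging problem as a linear program, invoke strong duality, and reduce three families of multipliers to the single function $q$. A further chain of results (their 5.3, 5.4, 5.6, 6.5 and 6.6) converts $q$ into a pair $(\mathbf P,X)$. Bouchard and Temam (2005) treat several assets on a general probability space by Hahn–Banach separation. They need a no-arbitrage condition and the closedness of the set of hedgeable claims. Roux and Zastawniak (2009) work constructively in an arbitrage-free finite model. They run a backward recursion on polyhedral convex functions, pass to the conjugate concave functions, and then build $X$ and $\mathbf P$ by a forward recursion. They later extended this method to several currencies (Roux and Zastawniak, 2016). These later papers also charge transaction costs at exercise.

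Our contribution is a proof of (1.1) that needs none of this machinery. It rests on one observation: *hedging $G$ while holding $y$ shares is the same problem as hedging $G-yS$ while holding none*, where $S$ is the discounted stock price. If we prove the formula for payoffs of either sign, the induction hypothesis therefore already covers every position with which the seller can leave the root. What remains is to choose one number $y$ between finitely many lower and upper bounds. The condition that a given lower bound does not exceed a given upper bound reads $x\ge\sum_u q(u)G(u)$, where $x$ is the initial wealth and $q$ is an explicit member of $\mathcal Q$.

### 1.1 Outline of the paper

Sections 2 and 3 contain definitions. Section 4 splits a node-measure at the root and deduces that the two maxima in (1.1) agree. Section 5 splits a hedge at the root. Section 6 carries out the induction, and the proof of (1.1) is complete with Theorem 6.2. The rest of the paper derives further results of Chalasani and Jha from the same induction: the max-min formulas (Theorem 6.3), the frictionless case (Section 7) and the lower hedging price (Section 8). Section 9 works an example, and Section 10 concludes.

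The closest earlier argument is that of Roux and Zastawniak (2009), which also proceeds node by node. They carry the stock position as the argument of a value function and dualize that function. We put the position into the payoff, so there is no function to dualize. A similar shift of the claim appears in the closedness proof of Bouchard and Temam (2005, Proposition 2.1).

Pairing lower with upper bounds is one step of the elimination method of Fourier (1826) and Motzkin (1936). That method is a classical route to duality theorems; see Schrijver (1986) and Voorneveld (2024). We need it only for a single unknown, and we write the step out. The factorization $q=\mathbf PX$ is due to Chalasani and Jha, and we only shorten its verification. No result from these sources is assumed.

## 2 Market model

We use the model of Chalasani and Jha. A finite **event tree** has root $0$ at time $0$ and all its leaves at time $n$. A node $u$ has time $t(u)$, parent $u^-$ and set of children $u^+$. We write $w>u$ if $w$ is a strict descendant of $u$. A **path** $\omega=(\omega_0,\dots,\omega_n)$ runs from the root to a leaf. A **process** is a real function $Z$ on the nodes, and $Z_k(\omega):=Z(\omega_k)$. A **stopping time** $\tau$ maps paths to $\{0,\dots,n\}$ in such a way that $\omega_k$ determines whether $\tau(\omega)=k$.

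The bond grows by a factor $R>0$ in each period. *All sums of money in this paper are discounted*, that is, divided by $R^{t(u)}$ at node $u$. Thus our stock price $S\ge0$ and option payoff $G\ge0$ are the processes that Chalasani and Jha call $S^*$ and $G^*$. For cost rates $\lambda\ge0$ and $0\le\mu\le1$, the **bid** and **ask** prices are

$$b(u):=(1-\mu)S(u)\ \le\ a(u):=(1+\lambda)S(u).$$

Acquiring $y$ shares at $u$ costs $y\,a(u)$ if $y\ge0$ and $y\,b(u)$ if $y<0$. In both cases the cost is

$$c_u(y):=\max\{y\,b(u),\,y\,a(u)\}=\max_{s\in[b(u),a(u)]}ys. \tag{2.1}$$

The **subtree at $v$** consists of $v$ and its descendants. With the same discounted prices it is a market of horizon $n-t(v)$, so every definition below applies to it.

## 3 Node-measures and Randomized Stopping Times: Definitions

A **node-measure** is a process $q\ge0$ with $\sum_u q(u)=1$. We write $\overline Z_q:=\sum_u q(u)Z(u)$, and $\delta_u$ for the unit mass at $u$.

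**Definition 3.1** *A node-measure $q$ is an **approximate martingale node-measure** if, at every node $u$,*

$$b(u)\sum_{w>u}q(w)\ \le\ \sum_{w>u}q(w)S(w)\ \le\ a(u)\sum_{w>u}q(w). \tag{3.1}$$

*The set of these is $\mathcal Q$. The corresponding set for the subtree at $v$ is $\mathcal Q_v$, and its members are extended by zero to the whole tree.*

Note that $\delta_0\in\mathcal Q$, and likewise $\delta_v\in\mathcal Q_v$.

A **measure** $\mathbf P$ is a probability distribution on paths, and $\mathbf P(u)$ is the probability of visiting $u$. A **randomized stopping time** (Baxter and Chacon, 1977) is a process $X\ge0$ whose sum along each path is $1$. The set of these is $\mathcal X$. We put

$$Z_X:=\sum_{k=0}^nX_kZ_k,\qquad X^+(u):=1-\sum_{w\le u}X(w).$$

**Definition 3.2** *For $X\in\mathcal X$, the set $\mathcal P(X)$ of **approximate martingale measures** consists of the measures $\mathbf P$ such that*

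$$b(u)\ \le\ \frac1{X^+(u)}\,\mathbb E^{\mathbf P}\Big[\sum_{k>t(u)}X_kS_k\ \Big|\ u\in\omega\Big]\ \le\ a(u) \tag{3.2}$$

*at every node $u$ with $\mathbf P(u)X^+(u)>0$.*

## 4 Useful properties

Let $n\ge1$. Every node-measure can be split at the root as

$$q=\theta\,\delta_0+(1-\theta)\,r,\qquad r=\sum_{v\in0^+}p_v\,q^v, \tag{4.1}$$

where $\theta=q(0)$, $(p_v)$ is a probability vector, and $q^v$ is a node-measure on the subtree at $v$. To do this, let $\rho_v$ be the $q$-mass of that subtree. Take $q^v$ to be the restriction of $q/\rho_v$ to the subtree, or $\delta_v$ if $\rho_v=0$. Take $p_v=\rho_v/(1-\theta)$, or any probability vector if $\theta=1$.

**Proposition 4.1 (Splitting a node-measure)** *Let $n\ge1$.*

*(a) If $q\in\mathcal Q$, then in (4.1) each $q^v$ lies in $\mathcal Q_v$, and either $\theta=1$ or $\overline S_r\in[b(0),a(0)]$.*

*(b) If $r$ is a convex combination of members of $\bigcup_{v\in0^+}\mathcal Q_v$ and $\overline S_r\in[b(0),a(0)]$, then $r\in\mathcal Q$.*

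*Proof* At a node $u\ne0$, the inequalities (3.1) are linear and homogeneous, and involve only the subtree at the child $v\in0^+$ with $v\le u$. So they are preserved by restricting to that subtree, by scaling and by taking convex combinations. At the root, (3.1) says that $\theta=1$ or $\overline S_r\in[b(0),a(0)]$. ■

The same splitting links the two maxima in (1.1).

**Proposition 4.2 (Node-measures and pairs)** *The node-measures are exactly the products $q(u)=\mathbf P(u)X(u)$ of a measure and a randomized stopping time. For any such product, $\overline Z_q=\mathbb E^{\mathbf P}Z_X$ for every process $Z$, and $q\in\mathcal Q$ if and only if $\mathbf P\in\mathcal P(X)$.*

*Proof* Let $q=\mathbf PX$. Since $\mathbf P(w)$ is the probability of visiting $w$,

$$\overline Z_q=\mathbb E^{\mathbf P}Z_X,\qquad \sum_{w>u}q(w)Z(w)=\mathbb E^{\mathbf P}\Big[\mathbf 1_{u\in\omega}\sum_{k>t(u)}X_kZ_k\Big].$$

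Taking $Z=1$ shows that $q$ is a node-measure and that $\sum_{w>u}q(w)=\mathbf P(u)X^+(u)$. If this number is zero, neither definition imposes anything at $u$. Otherwise, dividing (3.1) by it gives (3.2).

It remains to factor a given node-measure $q$, which we do by induction on $n$. For $n=0$ take $\mathbf P(0)=X(0)=1$. For $n\ge1$, split $q$ as in (4.1) and write $q^v=\mathbf P^vX^v$. Put $\mathbf P(0):=1$ and $X(0):=\theta$, and on the subtree at $v$ put $\mathbf P:=p_v\mathbf P^v$ and $X:=(1-\theta)X^v$. Then $\mathbf P$ is a measure, $X$ sums to $1$ along every path, and $\mathbf PX=q$. ■

## 5 Portfolios and hedging

A **portfolio** $(x,\Delta,B)$ has initial wealth $x\in\mathbb R$. After trading at a non-terminal node $u$, it holds $\Delta(u)$ shares and the amount $B(u)$ in bonds. Set $\Delta(0^-):=0$ and $B(0^-):=x$. The portfolio is **self-financing** if

$$B(u)+c_u\big(\Delta(u)-\Delta(u^-)\big)\le B(u^-) \tag{5.1}$$

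at every non-terminal node $u$. Its **value** on arrival at any node $u$ is

$$V(u):=B(u^-)+\Delta(u^-)S(u). \tag{5.2}$$

These are the discounted forms of (7.3) and (7.1) in Chalasani and Jha.

For a process $Z$ of arbitrary sign, we say that **$x$ hedges $Z$** if some self-financing portfolio with initial wealth $x$ has $V\ge Z$ at every node. Since constant times are stopping times, this is the same as requiring $V_\tau\ge Z_\tau$ for every stopping time $\tau$. The **upper hedging price** is

$$h_{\rm up}:=\min\{x\ge0: x\text{ hedges }G\}. \tag{5.3}$$

The existence of this minimum is part of Theorem 6.2.

**Proposition 5.1 (Splitting a hedge)** *Let $n\ge1$. Then $x$ hedges $Z$ if and only if $x\ge Z(0)$ and there is a real number $y$ such that, for every $v\in0^+$, the wealth $x-c_0(y)$ hedges $Z-yS$ on the subtree at $v$.*

*Proof* We have $V(0)=x$. Put $y=\Delta(0)$. We may assume that $B(0)=x-c_0(y)$, because any slack in (5.1) at the root can be added to all the bond positions.

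On the subtree at $v$, subtract $y$ from every stock position, including the incoming one. The trades are unchanged, and hence so is (5.1). The incoming position becomes $x-c_0(y)$ in cash, and the value becomes $V-yS$. This operation is reversible, and the portfolios on different subtrees can be chosen independently. ■

## 6 Representations of the Upper Hedging Price

We can now carry out the induction. It shows that finitely many members of $\mathcal Q$ decide every hedging question.

**Theorem 6.1 (A finite test for hedging)** *There is a finite non-empty set $K\subseteq\mathcal Q$, depending only on the market, such that for every real $x$ and every process $Z$ the following are equivalent:*

1. *$x$ hedges $Z$;*
2. *$x\ge\overline Z_q$ for all $q\in\mathcal Q$;*
3. *$x\ge\overline Z_q$ for all $q\in K$.*

*Proof* If $n=0$, take $K=\{\delta_0\}$. All three statements then say that $x\ge Z(0)$. Now let $n\ge1$, and assume the theorem for the subtree at each $v\in0^+$, with finite sets $K_v\subseteq\mathcal Q_v$.

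*1 implies 2.* Take $y$ from Proposition 5.1, and split $q\in\mathcal Q$ as in (4.1). Since $q^v\in\mathcal Q_v$, the induction hypothesis gives $x-c_0(y)\ge\overline Z_{q^v}-y\overline S_{q^v}$. Averaging with the weights $p_v$ yields

$$x\ge\overline Z_r+c_0(y)-y\overline S_r .$$

If $\theta<1$, then $\overline S_r\in[b(0),a(0)]$ by Proposition 4.1(a), so $x\ge\overline Z_r$ by (2.1). As $x\ge Z(0)$, in all cases $x\ge\theta Z(0)+(1-\theta)\overline Z_r=\overline Z_q$.

*Construction of $K$.* List as $(q_i,s_i)$ the finitely many pairs with $q_i\in\bigcup_{v\in0^+}K_v$ and $s_i\in\{b(0),a(0)\}$. Define the slopes $m_i:=s_i-\overline S_{q_i}$. By Proposition 5.1, the induction hypothesis and (2.1), $x$ hedges $Z$ if and only if $x\ge Z(0)$ and some real $y$ satisfies

$$x\ \ge\ \overline Z_{q_i}+m_i\,y\qquad\text{for all }i. \tag{6.1}$$

Let $K$ consist of $\delta_0$, every $q_i$ with $m_i=0$, and the convex combinations

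$$q_{ij}:=\frac{m_i\,q_j-m_j\,q_i}{m_i-m_j}\qquad\text{for }m_i>0>m_j. \tag{6.2}$$

The weights in (6.2) average $m_j$ and $m_i$ to zero. Hence $\overline S_{q_{ij}}$ is the corresponding average of $s_j$ and $s_i$, and lies in $[b(0),a(0)]$. If $m_i=0$, then $\overline S_{q_i}=s_i$ lies there too. Proposition 4.1(b) now gives $K\subseteq\mathcal Q$, so 2 implies 3.

*3 implies 1.* Statement 3 gives $x\ge Z(0)$ and those inequalities in (6.1) that have slope zero. For $m_i\ne0$ put $y_i:=(x-\overline Z_{q_i})/m_i$. The remaining inequalities say that $y\le y_i$ when $m_i>0$, and $y\ge y_j$ when $m_j<0$. For any such $i$ and $j$,

$$y_i-y_j=\Big(\frac1{m_i}-\frac1{m_j}\Big)\big(x-\overline Z_{q_{ij}}\big)\ \ge\ 0 .$$

So none of the finitely many lower bounds exceeds an upper bound, and (6.1) has a solution. ■

**Theorem 6.2 (Upper hedging price; Chalasani and Jha, Theorem 9.1)** *In the model of Sections 2 and 5, for every payoff $G\ge0$, the minimum (5.3) exists and*

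$$h_{\rm up}=\max_{q\in\mathcal Q}\overline G_q=\max_{X\in\mathcal X}\ \max_{\mathbf P\in\mathcal P(X)}\mathbb E^{\mathbf P}G_X ,$$

*where the double maximum runs over all pairs with $\mathbf P\in\mathcal P(X)$.*

*Proof* Let $h:=\max_{q\in K}\overline G_q\ge0$. By the equivalence of 1 and 3 in Theorem 6.1, $h$ is the least wealth that hedges $G$. By 2 and $K\subseteq\mathcal Q$, it is also the maximum of $\overline G_q$ over $\mathcal Q$. Proposition 4.2 gives the second equality. ■

This completes the proof of (1.1). We turn to its consequences.

Let $D:=G-V$ be the **deficit** of a portfolio. For $X\in\mathcal X$ and a probability distribution $\sigma$ on stopping times, put

$$\widehat D_X:=\max_\omega D_X(\omega),\qquad \widehat D_\sigma:=\sum_\tau\sigma(\tau)\max_\omega D_\tau(\omega).$$

**Theorem 6.3 (Max-min formulas; Chalasani and Jha, Theorem 9.2)** *Consider the three quantities $x+\overline D_q$, $x+\widehat D_X$ and $x+\widehat D_\sigma$. Minimize each over self-financing portfolios, and maximize it over all node-measures $q$, all $X$ and all $\sigma$ respectively. Each has a saddle point of value $h_{\rm up}$, so both orders of optimization give $h_{\rm up}$. The minimum of $x+\max_uD(u)$ over self-financing portfolios is also $h_{\rm up}$.*

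*Proof* An optimal hedge has $x=h_{\rm up}$ and $D\le0$. It makes all four quantities at most $h_{\rm up}$, whatever $q$, $X$ and $\sigma$ are.

Conversely, let $q=\mathbf PX$ be optimal in Theorem 6.2. Let $\sigma$ be the distribution of the stopping time $\min\{k:X_0+\dots+X_k\ge U\}$, where $U$ is uniform on $(0,1]$. On each path this time equals $k$ with probability $X_k$, so $D_X=\sum_\tau\sigma(\tau)D_\tau$ for every $D$. For any self-financing portfolio, $x$ hedges $V$, so $x\ge\overline V_q$ by Theorem 6.1. Therefore

$$h_{\rm up}=\overline G_q\le x+\overline D_q\le x+\widehat D_X\le x+\widehat D_\sigma\le x+\max_uD(u).\qquad■$$

## 7 The case of zero transaction costs

For a stopping time $\tau$, let $I_\tau$ be the set of nodes at which it stops, and let $X^\tau\in\mathcal X$ be the indicator of $I_\tau$. Let $\mathcal Q(\tau)$ be the set of members of $\mathcal Q$ supported on $I_\tau$.

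**Remark 7.1** The node-measures supported on $I_\tau$ are exactly the products $\mathbf PX^\tau$. Indeed, given such a $q$, let $\mathbf P$ place mass $q(u)$ on one path through each $u\in I_\tau$. By Proposition 4.2, it follows that $\mathcal Q(\tau)=\{\mathbf PX^\tau:\mathbf P\in\mathcal P(X^\tau)\}$.

Formula (6.2) shows where randomization comes from: $q_i$ and $q_j$ may live on the same subtree and stop at different points of one path. Without costs this cannot happen.

**Theorem 7.2 (Zero costs; Chalasani and Jha, formula (11.2))** *If $\lambda=\mu=0$, then*

$$h_{\rm up}=\max_\tau\ \max_{\mathbf P\in\mathcal P(X^\tau)}\mathbb E^{\mathbf P}G_\tau .$$

*Proof* By (3.1), every $q\in\mathcal Q_v$ now has $\overline S_q=S(v)$. So all the slopes in (6.1) that come from the child $v$ equal $S(0)-S(v)$, and (6.2) only combines node-measures on different subtrees. By induction, each $q\in K$ charges at most one node on any path. Thus $q\in\mathcal Q(\tau)$, where $\tau$ stops on meeting the support of $q$, or else at time $n$. Since $h_{\rm up}=\max_{q\in K}\overline G_q$, the result follows from Remark 7.1 and Theorem 6.2. ■

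## 8 Representations of the Lower Hedging Price

The buyer can **raise $x$ using $\tau$** if some self-financing portfolio with initial wealth $-x$ satisfies $V_\tau+G_\tau\ge0$. The **lower hedging price** $h_{\rm low}$ is the supremum of the amounts $x\ge0$ that can be raised using some $\tau$.

**Theorem 8.1 (Lower hedging price; Chalasani and Jha, Theorem 12.2)** *With the convention $\min\emptyset=+\infty$,*

$$h_{\rm low}=\max_\tau\ \min_{q\in\mathcal Q(\tau)}\overline G_q=\max_\tau\ \min_{\mathbf P\in\mathcal P(X^\tau)}\mathbb E^{\mathbf P}G_\tau .$$

*The supremum defining $h_{\rm low}$ is attained when it is finite.*

*Proof* Fix $\tau$. Let $Z^M$ equal $-G$ on $I_\tau$ and $-M$ elsewhere. Since the tree is finite, $x$ can be raised using $\tau$ exactly when $-x$ hedges $Z^M$ for some $M$. In that case statement 2 of Theorem 6.1 gives $x\le\overline G_q$ for all $q\in\mathcal Q(\tau)$.

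Conversely, suppose that $x\le\overline G_q$ for all $q\in K\cap\mathcal Q(\tau)$. Each of the finitely many other members of $K$ has positive mass outside $I_\tau$. So statement 3 holds for $-x$ and $Z^M$ when $M$ is large, and $x$ can be raised.

It follows that $\overline G_q$ has the same non-negative minimum over $\mathcal Q(\tau)$ as over $K\cap\mathcal Q(\tau)$. The amounts that can be raised using $\tau$ are exactly the real numbers not exceeding this minimum. Now maximize over $\tau$ and apply Remark 7.1. ■

## 9 Example

**Example 9.1** We run the proof on Example 15.1 of Chalasani and Jha. The tree is a single path $0,u,v$, with $S=(1,2,4)$, $G=(0,2,4)$, $\lambda=2$ and $\mu=0$. This market admits arbitrage, since a share bought for $3$ is certain to be worth $4$ at time $2$.

We start with $K_v=\{\delta_v\}$. At $u$ the two slopes are $-2$ and $2$, both attached to $\delta_v$, so $K_u=\{\delta_u,\delta_v\}$. At the root the bid is $1$ and the ask is $3$, and (6.1) becomes

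$$x\ge2+y,\qquad x\ge2-y,\qquad x\ge4-3y,\qquad x\ge4-y .$$

Pairing the first inequality with each of the others gives

$$K=\Big\{\delta_0,\ \ \delta_u,\ \ \tfrac34\delta_u+\tfrac14\delta_v,\ \ \tfrac12\delta_u+\tfrac12\delta_v\Big\}.$$

The values of $\overline G_q$ are $0$, $2$, $\tfrac52$ and $3$. Hence $h_{\rm up}=3$, and the seller buys $y=1$ share. The maximizing exercise strategy stops at $u$ or at $v$ with equal probability. ■

## 10 Concluding Remarks

Once the stock position is moved into the payoff, the Chalasani–Jha formula reduces to choosing one number between finitely many bounds. Outside Section 7 and the example, the only property of the bid and ask prices that we used is $b\le a$. The same proofs therefore cover cost rates that vary from node to node.

The set $K$ is a device for the proof, and its size can be roughly squared at each step. For computation, the algorithms of Roux and Zastawniak (2009) remain the appropriate tool. Our argument also relies on the tree being finite, so it does not replace the work of Bouchard and Temam (2005) on general probability spaces.

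## References

- Baxter, J. R. and Chacon, R. V. (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete*, 40:169–181.
- Bouchard, B. and Temam, E. (2005). On the hedging of American options in discrete time markets with proportional transaction costs. *Electronic Journal of Probability*, 10:746–760.
- Chalasani, P. and Jha, S. (2001). Randomized stopping times and American option pricing with transaction costs. *Mathematical Finance*, 11(1):33–77.
- Fourier, J. (1826). Solution d'une question particulière du calcul des inégalités. *Nouveau Bulletin des Sciences par la Société Philomatique de Paris*, 99–100.
- Motzkin, T. S. (1936). *Beiträge zur Theorie der linearen Ungleichungen*. Dissertation, University of Basel.
- Roux, A. and Zastawniak, T. (2009). American options under proportional transaction costs: pricing, hedging and stopping algorithms for long and short positions. *Acta Applicandae Mathematicae*, 106:199–228. arXiv:0709.1589.
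- Roux, A. and Zastawniak, T. (2016). American and Bermudan options in currency markets with proportional transaction costs. *Acta Applicandae Mathematicae*, 141:187–225. arXiv:1108.1910.
- Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
- Voorneveld, M. (2024). Von Neumann's minimax theorem through Fourier–Motzkin elimination. arXiv:2408.11504.
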